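# The Limits of Paging with Phase Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paging is a standard testing ground for learning-augmented algorithms. In the *phase-predictions* setup of Antoniadis et al., each request carries one bit, which predicts whether the page will be requested in the next $k$-phase. An algorithm is $(\alpha,\beta,\gamma)$-competitive if it pays at most $\alpha$ per fault of the optimum, $\beta$ per wrong "keep" bit and $\gamma$ per wrong "evict" bit. The known lower bounds exclude neither $\alpha=1$ nor a constant $\alpha$ with $\gamma\approx(\ln k)/k$.

We determine the trade-off between $\alpha$ and $\gamma$ for randomized algorithms. For every fixed $\gamma\in(0,1]$, the best $\alpha$ tends to exactly $2(\gamma+\ln\frac1\gamma)$ as $k$ grows, so the algorithm Mark&Predict is optimal along the entire curve. This lower bound uses predictors that change their mind within a phase. For predictors that do not, we give a better algorithm and a matching lower bound. At $\gamma=k^{-\theta}$, the best $\alpha$ is $(F(\theta)+o(1))\ln k$, where $F$ is an explicit piecewise linear function with infinitely many breakpoints. Finally, even when every bit is correct, no algorithm has a competitive ratio below $2+\ln2-2/e-o(1)\approx1.957$.

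## 1 Introduction

In *paging*, an algorithm manages a cache of $k$ pages and serves page requests online. A requested page must be in the cache, and every page load costs one. The optimal competitive ratio is $k$ for deterministic algorithms [19] and $H_k=\sum_{i=1}^k1/i$ for randomized ones [10, 15].

Lykouris and Vassilvitskii [13] showed that untrusted predictions can overcome these bounds. Antoniadis et al. [1] then showed that a single predicted bit per request suffices. One of their two setups, *phase predictions*, asks for a particularly simple bit: will this page be requested in the next phase of the usual marking partition? Their algorithm Mark&Predict is 2-competitive under correct predictions, and its ratio grows logarithmically in the relative number of wrong "evict" bits.

Mark&Predict is a marking algorithm, and such algorithms are known to lose a factor of 2. In classical paging, non-marking algorithms remove this loss [15]. We ask how much of it can be removed with phase predictions.

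In the model of [1], essentially none of it can. If the predictor must keep its answer for a page fixed during a phase, then part of it can, and we determine that part to leading order.

### 1.1 Our contribution

A prediction 0 says that the page will be requested in the next phase, and a prediction 1 says that it will not. Let $\eta_h$ be the number of incorrect predictions $h$. As in [1], only the last prediction for each page in each phase is counted.

**Definition 1** ([1]). An algorithm is *$(\alpha,\beta,\gamma)$-competitive* if, on every input, its expected cost is at most $\alpha\,\mathrm{OPT}+\beta\eta_0+\gamma\eta_1$ plus a constant independent of the input.

**Definition 2.** Predictions are *stable* if all requests to the same page within a phase carry the same bit.

The ground truth is stable. So is any predictor that is consulted only at the first request to a page in each phase.

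Throughout, $\lambda=\ln(1/\gamma)$. The analysis in [1] implies that Mark&Predict is $(2(\gamma+\lambda),H_k,\gamma)$-competitive for every $\gamma\in(0,1]$; see Observation 1. The randomized lower bounds in [1] are $\alpha+\beta\ge H_k$, $\alpha+(k-1)\gamma\ge H_k$, and $\gamma\ge1/2$ when $\alpha=1$. They leave room for a $(1,H_k,\frac12)$-competitive algorithm, and also for a $(2,H_k,H_k/k)$-competitive one.

**Upper bound.** For $0\le u\le v$, define
$$\varphi(u,v)=\sup_{m=1,2,\dots}\frac{u+\min\{mu,\,(m-1)v\}}{m}.$$
In Section 3 we prove the following.

**Theorem 1.** *For every $\gamma\in[1/k,1]$, there is a randomized algorithm that is $\big(\varphi(\lambda,\ln k)+O(\log(\lambda+2)),\ \lceil\ln(\gamma k)\rceil,\ \gamma\big)$-competitive for stable predictions.*

Since $\varphi(\lambda,\ln k)\le\frac32\lambda$, this lowers the leading constant of Mark&Predict from $2$ to at most $3/2$.

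The formula for $\varphi$ has the following meaning. Finding a good page to evict costs about $\lambda$ if a 1-prediction advertises it, and about $\ln k$ otherwise. The optimum may serve $m$ consecutive phases with $m$ evictions, of which only one is advertised. The alternative is $m+1$ evictions, all advertised. An online algorithm can match the cheaper option, and the adversary chooses $m$.

**Lower bounds.** In Section 4 we prove three lower bounds for randomized algorithms. The first is for the model of [1] and holds regardless of $\beta$.

**Theorem 2.** *Let $k\ge25$. Every $(\alpha,\beta,\gamma)$-competitive algorithm for the phase-predictions setup has $\alpha\ge2-2/\lfloor k/5\rfloor$. If $5/\sqrt k\le\gamma\le1$, then also*
$$\alpha\ge2(\gamma+\lambda)-\frac{6}{\lfloor\gamma\sqrt k/5\rfloor}.$$

**Corollary 1.** *For every fixed $\gamma\in(0,1]$, the optimal $\alpha$ tends to $2(\gamma+\lambda)$ as $k\to\infty$. If $k\ge 25$ and $\gamma\le5/\sqrt k$, then $\alpha\ge\ln k-10$.*

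In particular, neither the 2 nor the 1 in the guarantee $(2,H_k,1)$ of [1] can be replaced by a smaller constant. Moreover, ignoring the predictions is optimal up to an additive constant already at $\gamma\approx1/\sqrt k$. The bounds in [1] show this only at $\gamma\approx1/k$.

The second lower bound matches Theorem 1. For $\theta\in(0,1)$, let $F(\theta)=\varphi(\theta,1)$.

**Theorem 3.** *Let $\gamma\in[1/k,1]$. Every algorithm that is $(\alpha,\beta,\gamma)$-competitive for stable predictions has*
$$\alpha\ge\varphi(\lambda,\ln k)-O(\log(\lambda+2)).$$
*If $\gamma=k^{-\theta}$ for a fixed $\theta\in(0,1)$ and $\alpha\le(F(\theta)+o(1))\ln k$, then $\beta\ge(1-\theta-o(1))\ln k$.*

**Corollary 2.** *Let $\gamma=k^{-\theta}$ for a fixed $\theta\in(0,1)$. The optimal $\alpha$ is $(\min\{2\theta,1\}+o(1))\ln k$ for arbitrary predictions and $(F(\theta)+o(1))\ln k$ for stable ones. Here, for every integer $m\ge1$,*
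$$F(\theta)=\max\Big\{\frac{m-1+\theta}{m},\ \frac{m+2}{m+1}\,\theta\Big\}\qquad\text{for }\ \frac{m-1}{m}\le\theta\le\frac m{m+1}.$$

The first pieces of $F$ are:

| $\theta$ | $(0,\frac12]$ | $[\frac12,\frac35]$ | $[\frac35,\frac23]$ | $[\frac23,\frac8{11}]$ | $[\frac8{11},\frac34]$ |
|---|---|---|---|---|---|
| $F(\theta)$ | $\frac32\theta$ | $\frac{1+\theta}2$ | $\frac43\theta$ | $\frac{2+\theta}3$ | $\frac54\theta$ |

**Remark 1.** The general definition of $\eta_h$ in [1, Section 1.1] counts every incorrect bit, including those at repeated requests. Our proofs show that Theorem 1 and the first claim of Theorem 3 also hold under this *per-request count*, with no stability assumption. So $F$ governs that model too.

The last bound does not depend on how errors are counted.

**Theorem 4.** *Even if the prediction at every request is correct, every randomized algorithm has competitive ratio at least $2+\ln2-2/e-o(1)$ as $k\to\infty$.*

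### 1.2 Further related work

**Learning-augmented paging.** For predictions of the next request time, Rohatgi [16] proved logarithmic upper and lower bounds on the dependence on the error. Chen et al. [7, 8] improved the robustness of 1-consistent algorithms. Skachkov et al. [18] obtained 1-consistency and $H_k$-robustness together with smoothness that is optimal up to constant factors. Im et al. [12] and Sadek and Eliáš [17] limit the number of predictions. Berg et al. [4] study the discard predictions of [1] within a complexity theory for binary predictions. To our knowledge, the bounds of [1] were still the best known for phase predictions.

**Techniques.** Letting eviction weights grow exponentially is an idea from fractional paging [5, 3]. Bamas et al. [2] bias such updates by predictions. The standard rounding of fractional paging loses a factor of 2, which we cannot afford. We therefore sample the cache directly, using conditional Poisson sampling [11].

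The proofs of Theorems 2 and 3 shrink a random set of unrequested pages while repeating all other pages. This device goes back to Fiat et al. [10] and also appears in [1, Theorem 6]. The new ingredient is to shrink several overlapping sets at once, so that none offers a cheap refuge.

### 1.3 Open problems

**Perfect predictions.** When every bit is correct, the optimal ratio for large $k$ lies between $2+\ln2-2/e$ and $2$. We do not determine it.

**The remaining trade-offs.** Theorems 1 and 3 differ by an additive $O(\log(\lambda+2))$. We also do not determine how far $\beta$ can be lowered by choosing $\alpha$ above its minimum.

## 2 Preliminaries

**Classical paging.** The request at time $t$ is $r_t$, and the cache starts empty. An algorithm may load pages at any time. It can always be made *lazy*, loading a page only when it is requested, at no extra cost [6].

**Phases.** The sequence is split greedily into *phases*, which are maximal blocks with at most $k$ distinct pages. Let $P_i$ be the set of pages of phase $i$, and let $c_i=|P_i\setminus P_{i-1}|$, with $P_0=\emptyset$. Then $\sum_ic_i\le2\,\mathrm{OPT}$ [10]. A page is *marked* if it has been requested in the current phase.

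**Phase-predictions setup.** The correct prediction for a request in phase $i$ is 0 if the page is in $P_{i+1}$, and 1 otherwise. Predictions in the last phase are not counted.

**Observation 1.** *Mark&Predict is $(2(\gamma+\lambda),H_k,\gamma)$-competitive for every $\gamma\in(0,1]$.*

*Proof.* Consider a phase with $c$ new pages that starts with $z_h$ incorrect predictions $h$ in the cache. By [1, Lemma 1], its expected cost is at most $c(H_{z_1+c}-H_c+1)+H_kz_0$. We have $H_{z_1+c}-H_c\le\ln(1+z_1/c)$, and $\ln x\le\gamma x-1+\lambda$ for all $x>0$. So the cost is at most $(\gamma+\lambda)c+\gamma z_1+H_kz_0$. Now sum over the phases. ∎

**The function $\varphi$.** By definition, $\varphi$ is homogeneous and nondecreasing in both arguments, and for $c\ge0$,
$$u\le\varphi(u,v)\le\tfrac32u,\qquad\varphi(u+c,v+c)\le\varphi(u,v)+2c.\tag{1}$$
Suppose that $\frac{m-1}m\le\theta\le\frac m{m+1}$. For $j\le m$, the $j$th term in the definition of $\varphi(\theta,1)$ is $1-(1-\theta)/j$, which increases with $j$. For $j>m$, it is $(1+1/j)\theta$, which decreases. So the supremum is attained at $m$ or $m+1$, which gives the formula in Corollary 2.

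## 3 Algorithm with stable predictions

We first modify the optimal solution so that it makes good use of advertised evictions. We then give an algorithm that competes with the modified solution. We pad the last phase with fresh pages until it has $k$ distinct pages, which affects only the additive constant.

### 3.1 Exchanging evictions

Each request starts an *interval*, consisting of the times strictly between it and the next request to the same page. If there is no next request, the interval consists of all later times. The interval inherits the prediction of the request that starts it.

An interval is *long* if its page is not requested again in the same phase or the next one. Otherwise it is *short*. There are $\sum_ic_i\le2\,\mathrm{OPT}$ long intervals, and at most $\eta_0+k$ of them have prediction 0.

Let $D_t=\max\{0,|\{r_1,\dots,r_t\}|-k\}$. A set $Y$ of intervals is *feasible* if every time $t$ lies in at least $D_t$ intervals of $Y$. Equivalently, every time lies in at most $k-1$ intervals outside $Y$. Let $X$ be the set of intervals during which a fixed optimal solution evicts the corresponding page. Then $X$ is feasible and $|X|\le\mathrm{OPT}$.

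**Lemma 1.** *Give long intervals price $u$ and short intervals price $v\ge u$. There is a feasible set $Y$, consisting of long intervals and members of $X$, whose total price is at most $\varphi(u,v)\,|X|$.*

*Proof.* A *gap* is either an interval in $X$ or the period before the first request to a page. Let $\mathcal K_i$ be the set of intervals outside $X$ that contain all of phase $i$. These intervals are long, and their pages are not in $P_i$.

*Covers.* Let $t$ be a time in phase $i$. Since $X$ is feasible, at most $k-1-|\mathcal K_i|$ of the $k-1$ pages in $P_i\setminus\{r_t\}$ have an interval outside $X$ containing $t$. Hence at least $|\mathcal K_i|$ gaps of pages in $P_i$ contain $t$.

Scan the phase from left to right. Maintain $|\mathcal K_i|$ distinct such gaps containing the current time, and replace each one when it ends. This produces $|\mathcal K_i|$ disjoint families of gaps, each covering the phase. Make each family inclusion-minimal and call it a *cover*. Assign to each cover its own *partner* in $\mathcal K_i$.

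By minimality, a cover has exactly one gap containing the last time of its phase. Call this gap its *exit*. The page of the exit is in $P_i$, so the exit starts in phase $i$ and belongs to $X$. In particular, distinct covers have distinct exits.

*Chains.* Call two covers adjacent if they share a short interval, and call the connected components *chains*. Adjacent covers lie in consecutive phases, and the shared interval is the exit of the earlier one. Each short exit thus creates at most one adjacency. So a chain of $j$ covers has at least $j-1$ short exits, and its number $\ell$ of long exits is 0 or 1.

A chain *owns* its long exit, if it has one, and all short intervals in its covers. No interval has two owners. If the chain owns $s$ short intervals, then it owns $m=s+\ell\ge j$ members of $X$.

*The set $Y$.* Put all long intervals of $X$ into $Y$. For each chain, add either its $s$ short intervals or the partners of its $j$ covers, whichever is cheaper. Attribute to the chain the price of this addition and of its long exit, which is at most $\ell u+\min\{ju,sv\}$.

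If $\ell=0$, this is at most $mu$. If $\ell=1$, it is at most $u+\min\{mu,(m-1)v\}$. In both cases it is at most $m\,\varphi(u,v)$. Each unowned long interval of $X$ has price $u\le\varphi(u,v)$. The bound on the total price follows.

*Feasibility.* Let $t$ lie in phase $i$. Suppose that $t$ lies in exactly $z$ intervals outside $Y$ whose pages are not in $P_i$. These intervals contain the whole phase, so they are long. Hence they are outside $X$, and so they belong to $\mathcal K_i$.

They are the partners of $z$ covers of phase $i$, and the chains of these covers must have added their short intervals. Thus $z$ distinct pages of $P_i\setminus\{r_t\}$ either have an interval of $Y$ containing $t$ or have not yet been requested. Altogether, at most $z+(k-1-z)=k-1$ intervals outside $Y$ contain $t$. ∎

### 3.2 Randomized algorithm

Each page $p$ has a weight $w_p\ge0$, initially 0. Let
$$\sigma_j(w)=\sum_{|S|=j}\ \prod_{p\in S}w_p,$$
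with $\sigma_0=1$ and $\sigma_j=0$ for $j<0$. Let $w^{-r}$ be $w$ with the weight of $r$ set to 0. Then
$$\sigma_j(w)=\sigma_j(w^{-r})+w_r\,\sigma_{j-1}(w^{-r}).\tag{2}$$
Let $\mu(w,j)$ be the distribution on $j$-element sets $S$ with probabilities proportional to $\prod_{p\in S}w_p$. We use two classical facts.

* **(N)** By Newton's inequalities, $\sigma_{j-1}(w)/\sigma_j(w)$ is nondecreasing in $j$ as long as $\sigma_j(w)>0$.
* **(C)** If $\sigma_{j+1}(w)>0$, then $S\sim\mu(w,j)$ and $S'\sim\mu(w,j+1)$ can be coupled so that $S\subset S'$. Indeed, independent Bernoulli variables conditioned on their sum are stochastically increasing in that sum [9], and stochastic domination yields a monotone coupling [20].

Let $T_1$ be the least positive integer with $2e^2(T_1+1)e^{-T_1}\le\gamma$, and let $T_0=T_1+\lceil\ln(\gamma k)\rceil$. Then $\lambda\le T_1\le\lambda+O(\log(\lambda+2))$.

A *hole* is a previously requested page that is not in the cache. Our algorithm, Age&Sample, keeps its set of holes distributed as $\mu(w,D)$, where initially $D=0$. Algorithm 1 updates $w$ and $D$ deterministically.

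**Algorithm 1** Age&Sample

```
1  for each request r = r_t do
2      if r starts a phase then unmark all pages and set τ := 0
3      mark r and set D' := D_t
4      while σ_{D'-1}(w^{-r}) > e · σ_{D'}(w^{-r}) do
5          τ := τ + 1, and multiply all weights by e
6          for each previously requested page p ≠ r with w_p = 0 do
7              if τ ≤ T_1 or p is unmarked then
8                  w_p := e^{1-T_h}, where h is the latest prediction for p
9      w_r := 0, D := D', and serve r
```

An iteration of the while loop is a *tick*. The first $T_1$ ticks of a phase are *early*, and the others are *late*. An execution of line 8 is an *activation*.

**Observation 2.** *The while loop terminates, and at all times*
$$\sigma_D(w)>0\quad\text{and}\quad\sigma_{D-1}(w)\le e\,\sigma_D(w).\tag{3}$$

*Proof.* Scaling divides each ratio $\sigma_{j-1}/\sigma_j$ by $e$. By (2) and (N), an activation does not increase such a ratio. So (3) is preserved inside the loop.

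At most $k$ pages are marked, so after one tick at least $D'$ pages other than $r$ have positive weight. From then on, the ratio tested in line 4 is finite and falls by a factor of at least $e$ per tick. So the loop terminates.

Finally, $\sigma_{D'-1}(w^{-r})>0$: either $D'=D$, or $D'=D+1$ and $w_r=0$. Hence the exit condition of the loop gives (3) after line 9. ∎

The distribution of the holes is maintained as follows.

* Scaling does not change $\mu(w,D)$, so nothing is done.
* Suppose $r$ is requested for the first time. If $D$ increases, we add one hole using (C). We then load $r$.
* Suppose $r$ was requested before. Conditioned on $r$ not being a hole, the holes already have distribution $\mu(w^{-r},D)$. Conditioned on $r$ being a hole, the other holes have distribution $\mu(w^{-r},D-1)$. In that case we add one hole using (C) and load $r$.
* An activation of $p$ reverses the previous move. With the probability that $p$ is a hole under the new distribution, we evict $p$ and load one hole, chosen using (C).

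Call an interval *special* if it is long or belongs to $X$. There are at most $3\,\mathrm{OPT}$ special intervals. The *current* interval of a page is the one started by its last served request. A current interval is *ripe* if the weight of its page is at least 1.

**Lemma 2.** *For a tick, let $\rho$ be the number of ripe special intervals at its start. For an activation, let $\delta$ be the weight assigned. The expected cost of Age&Sample is at most*
$$\sum_{\text{ticks}}(D-\rho)+2e\sum_{\text{activations}}\delta+5\,\mathrm{OPT}.$$

*Proof.* Let $Z=\max_{j\ge D}\sigma_j(w)$. We use the potential
$$\Psi=\ln Z-\sum_p\ln\max\{1,w_p\},$$
where the sum is over the pages whose current interval is special. The *amortized cost* of a step is its expected cost plus the change in $\Psi$.

*Scaling.* We claim that $\sigma_D(w)\ge e\,\sigma_{D+1}(w)$ at the start of a tick. If $D'=D+1$, this follows directly from the loop condition. If $D'=D$, the loop condition and (N) give $\sigma_{j-1}(w^{-r})\ge e\,\sigma_j(w^{-r})$ for $j=D,D+1$, and the claim follows from (2).

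By the claim and (N), the maximum defining $Z$ is attained at $j=D$ both before and after scaling. So $\ln Z$ grows by $D$, while the subtracted sum grows by at least $\rho$. The amortized cost is at most $D-\rho$.

*Activation.* By (2) and (3), the page becomes a hole with probability at most $e\delta$. By (3), we also have $\sigma_{j-1}(w)\le eZ$ for every $j\ge D$. So $Z$ grows by a factor of at most $1+e\delta$. The amortized cost is at most $2e\delta$.

*First request to a page.* The cost is 1, and $\Psi$ does not increase. There are at most $\mathrm{OPT}$ such requests.

*Other requests.* The page $r$ is a hole with probability $x=1-\sigma_D(w^{-r})/\sigma_D(w)$. Let $Z'$ be the value of $Z$ after line 9.

Suppose the interval that ends is not special. By (2) and (N), $\sigma_j(w^{-r})\le(1-x)\sigma_j(w)$ for all $j\ge D$. So $Z'\le(1-x)Z$, and the amortized cost is at most $x+\ln(1-x)\le0$.

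Suppose it is special. By (2), $\sigma_j(w^{-r})\le\sigma_j(w)$ and $w_r\sigma_j(w^{-r})\le\sigma_{j+1}(w)$. So $\max\{1,w_r\}Z'\le Z$, and the amortized cost is at most 1. There are at most $3\,\mathrm{OPT}$ such requests.

*Initial and final potential.* Initially $\Psi=0$. At the end, suppose that $s$ special intervals are ripe. The product of their weights is at most $\sigma_s(w)$. If $s\ge D$, then $\sigma_s(w)\le Z$. Otherwise $\sigma_s(w)\le e^DZ$ by (3) and (N). Hence the final potential is at least $-D\ge-\mathrm{OPT}$. Summing the amortized costs proves the lemma. ∎

We can now combine the two lemmas.

**Proof of Theorem 1.** Let $Y$ be the set from Lemma 1 for $u=T_1$ and $v=T_0$. All its intervals are special.

*Ticks.* For each tick at time $t$, we choose at least $D_t\ge D$ special intervals containing $t$, and charge one unit to each of them that is not ripe. These charges pay for $D-\rho$.

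* At an early tick, we choose the intervals of $Y$ containing $t$.
* At a late tick in phase $i$, we choose the current intervals of all previously requested pages outside $P_i$. There are at least $D_t$ of them. They contain the whole phase, so they are long.

Say that a tick at time $t$ *reaches* an interval containing $t$ if the tick is early or the page is unmarked. Every tick reaches the intervals that it charges. An interval with prediction $h$ is ripe once $T_h$ ticks have reached it, so it is charged at most $T_h$ times.

An interval charged at a late tick has already been reached by the $T_1$ early ticks of that phase. It therefore has prediction 0, and it receives at most $T_0-T_1$ late charges in total.

So every interval is charged at most its price if it is in $Y$, and nothing otherwise, except that a long interval with prediction 0 may be charged $T_0-T_1$ more. Consequently,
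$$\sum_{\text{ticks}}(D-\rho)\le\varphi(T_1,T_0)\,\mathrm{OPT}+(T_0-T_1)(\eta_0+k).$$

*Activations.* Attribute an activation of $p$ to the pair $(p,i)$, where $i$ is the phase of the latest request to $p$. A pair receives at most $T_1$ activations during phase $i$, because $p$ is marked, and at most one afterwards. By the choice of $T_1$ and $T_0$, the pair contributes at most $\gamma$ to $2e\sum\delta$. It contributes at most $1/k$ if all its predictions are 0.

Consider a pair with some prediction 1. If that prediction is correct, the pair starts a long interval. Otherwise the pair contributes to $\eta_1$, either by stability or because errors are counted per request. So there are at most $\eta_1+2\,\mathrm{OPT}$ such pairs. In all, there are $k$ pairs per phase and at most $2\,\mathrm{OPT}$ phases. Therefore $2e\sum\delta\le\gamma\eta_1+4\,\mathrm{OPT}$.

By Lemma 2, the algorithm is $(\varphi(T_1,T_0)+9,\ T_0-T_1,\ \gamma)$-competitive. Applying (1) with $c=T_1-\lambda+1$ completes the proof. ∎

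## 4 Lower bounds

Each lower bound uses a random input with arbitrarily many phases. The inequality in Definition 1 holds in expectation over the input. We may therefore compare long-run averages, and ignore both the additive constant and a bounded prefix that sets up the initial state.

**Observation 3.** *Let $V$ be a set of $k+z$ pages, and fix a window of requests. Suppose that, conditioned on the input before the window, each page of $V$ is requested in the window with probability at least $x$. Then every online algorithm loads at least $zx$ pages in the window, in expectation.*

*Proof.* At least $z$ pages of $V$ are missing from the cache when the window starts. Each of them must be loaded if it is requested. ∎

In the first two constructions, the adversary keeps some sets of pages *hidden*. A *sweep* requests each page of the working set that is not hidden, once. When pages of a hidden set are *released*, the name of the set refers from then on to the pages that remain hidden.

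We begin with predictors that may change their mind.

**Proof of Theorem 2.** Choose positive integers $d,n,q$ with $d\le n\le qd$ and $5qn\le k$. The working set $V$ has $k+2d$ pages. It contains five disjoint groups: two $A$-groups of size $n$ and three $G$-groups of size $qn$.

*The requests.* Just before phase $i$, three sets are hidden: $A_{i-1}$ and $G_{i-2}$, of size $d$ each, and $G_{i-1}$, of size $n$. Moreover, $P_{i-1}=V\setminus(A_{i-1}\cup G_{i-2})$. Let $A_i$ be the $A$-group not containing $A_{i-1}$. Let $G_i$ be the $G$-group containing neither $G_{i-2}$ nor $G_{i-1}$. Phase $i$ has four parts.

1. Release $A_{i-1}$ and hide $A_i$. Sweep, starting with a page just released.
2. Release $G_{i-2}$ and hide $G_i$. Sweep.
3. Repeat $n-d$ times: release one page of $A_i$, one page of $G_{i-1}$ and $q$ pages of $G_i$, all chosen uniformly at random, and sweep.
4. Of the $qd$ pages left in $G_i$, keep a uniformly random $n$ hidden and release the others. Sweep.

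The first request is outside $P_{i-1}$. The pages requested are exactly the $k$ pages outside what remains of $A_i$ and $G_{i-1}$. So this is indeed a phase, and the invariant is restored.

*The predictions.* In phase $i$, the pages of the group $A_{i+1}$ are predicted 1. The pages of the group $G_i$ are predicted 1 in part 1, and 0 at any later request in the phase. All other predictions are 0.

The last prediction is therefore 1 exactly for the $n$ pages of $A_{i+1}$ and the $n$ pages left in $G_i$. These include all $2d$ pages of $P_i\setminus P_{i+1}$. So each phase has $\eta_0=0$ and $\eta_1=2(n-d)$.

*The offline cost.* In part 2, an offline algorithm loads the $d$ pages just released. It evicts the $d$ pages of $G_i$ that will stay hidden until part 2 of phase $i+2$. No other loads are needed, so it pays $d$ per phase.

*The online cost.* Consider an iteration of part 3 that starts with $|A_i|=j$. It requests each page of $V$ with probability at least $1/j$. By Observation 3, part 3 costs at least $2d(H_n-H_d)$.

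Now consider the window consisting of part 4 and parts 1 and 2 of the next phase. It requests each page still hidden in $G_i$ with probability $1-n/(qd)$, and every other page surely. So it costs at least $2d(1-n/(qd))$. Dividing the resulting inequality by $d$, we obtain
$$\alpha+2\gamma\Big(\frac nd-1\Big)\ \ge\ 2\Big(H_n-H_d+1-\frac n{qd}\Big).$$

Taking $d=n=1$ and $q=\lfloor k/5\rfloor$ gives the first claim.

For the second claim, take $d=\lfloor\gamma\sqrt k/5\rfloor$ and $q=n=\lceil d/\gamma\rceil$. Then $n\le2\sqrt k/5$, so $5qn\le k$. Also $H_n-H_d\ge\ln\frac{n+1}{d+1}\ge\lambda-1/d$ and $\gamma n/d\le1+1/d$. Hence $\alpha\ge2(\gamma+\lambda)-6/d$. ∎

Corollary 1 follows from Theorem 2 and Observation 1. For its second part, increase $\gamma$ to $5/\sqrt k$, which only weakens the guarantee.

In this construction, the pages that the optimum evicts are concealed among 1-predictions that are later withdrawn. With stable predictions, we instead let the optimum evict pages whose prediction is a correct 0.

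**Proof of Theorem 3.** Let
$$d=\lceil\lambda\rceil+1,\qquad a=\Big\lfloor\log_2\frac1{4d^2\gamma}\Big\rfloor,\qquad b=\Big\lfloor\log_2\frac k{4d}\Big\rfloor,\qquad c=\ln(8d^2).$$
Then $a\le b$ and $a\le2(d-1)$. Also $a\ln2\ge\lambda-c$ and $b\ln2\ge\ln k-c$. If $a<0$, then $\varphi(\lambda,\ln k)\le2c$, and the first claim is trivial. So assume $a\ge0$.

Fix $m\ge1$. The input consists of *epochs* of $m+1$ phases. The working set has $k+d$ pages: $k+d-1$ fixed ones, and a fresh page for the current epoch, called its *opener*. The fixed pages contain two $A$-groups and two $B$-groups, all disjoint and of size $d2^b$.

An epoch uses sets $A_1,\dots,A_m$ and $B_1,\dots,B_m$. Initially $|A_i|=d2^a$ for all $i$, $|B_i|=d2^b$ for $i<m$, and $|B_m|=d2^a$. Successive $A$-sets are fixed subsets of the two $A$-groups in alternation, also across epochs, and likewise for the $B$-sets. An epoch starts with one hidden set $B_0$, consisting of the $d$ pages left of the previous epoch's $B_m$.

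*Halvings.* A *halving* consists of $d$ steps. In each step, every hidden set releases a uniformly random subset, whose size is a $1/(2d)$ fraction of the set's size at the start of the halving. A sweep follows each step. By Observation 3, the expected online cost of a halving is at least
$$d(H_{2d}-H_d)\ge d\ln2-\tfrac12.$$

*The requests.* For $1\le i\le m$, let $x_i=\min\{a,(i-1)(b-a)\}$. Let $y_i=a-x_i$ for $i<m$, and let $y_m=0$. Phase $i\le m$ has five parts.

1. If $i>1$, release $A_{i-1}$. Hide $A_i$ and sweep. The sweep starts with the new opener if $i=1$, and with a page just released otherwise.
2. Perform $x_i$ halvings. The hidden sets are $A_i$ and $B_{i-1}$.
3. Release $B_{i-1}$, hide $B_i$, and sweep.
4. Perform $y_i$ halvings. The hidden sets are $A_i$ and $B_i$.
5. Release all but $d$ pages of $A_i$, and sweep.

In phase $m+1$, release $A_m$ and sweep, starting with a page just released. Then halve $B_m$ until it has $d$ pages.

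All these halvings are possible, because $x_1=0$, $x_i+y_i\le a$, and $y_i+x_{i+1}\le b$. Phase $i\le m$ requests all pages of the working set except the last $d$ pages of $A_i$. Phase $m+1$ requests all except the last $d$ pages of $B_m$. Each phase starts with a page absent from the previous one, so these are indeed the phases of the input.

An epoch contains $a+N$ halvings, where
$$N=\sum_{i=1}^m(x_i+y_i)=(m-1)a+x_m=\min\{ma,(m-1)b\}.$$

*The predictions.* In phase $i<m$, the pages of $A_{i+1}$ are predicted 1. In phase $m$, those of $B_m$ are. In phase $m+1$, the opener and the pages of the next epoch's $A_1$ are. All other predictions are 0.

These predictions are stable, and $\eta_0=0$. A phase has at most $ad+3\le4d^2$ sweeps. So even under the per-request count, each epoch has
$$\gamma\eta_1\le\gamma\cdot4d^2\cdot(m+1)d2^a\le(m+1)d.$$

*The offline cost.* An offline algorithm replaces the old opener by the new one. In part 3 of phase $i$, it loads its $d$ missing pages, which lie in $B_{i-1}$. It evicts $d$ pages of $B_i$ that stay hidden until the next execution of part 3. It pays $md+1$ per epoch.

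*The bound on $\alpha$.* Comparing the costs per epoch gives
$$(md+1)\alpha+(m+1)d\ \ge\ (d\ln2-\tfrac12)(a+N).$$
By (1), we may assume $\alpha\le2d$. Also $(a+N)/2\le(m+1)d$. Dividing by $md$ gives $\alpha\ge\frac{a+N}m\ln2-6$. This holds for every $m$, so by (1),
$$\alpha\ge\varphi(a\ln2,\,b\ln2)-6\ge\varphi(\lambda,\ln k)-2c-6.$$

*The bound on $\beta$.* Let $\gamma=k^{-\theta}$, and let $m$ attain the supremum defining $F(\theta)$. For large $k$ we have $a\ge0$. Modify the construction so that $B_m$ has initial size $d2^b$ and is predicted 0 in phase $m$. The offline cost is unchanged. An epoch now has $b+N$ halvings, $\eta_0=d$ and $\gamma\eta_1\le md$. Thus
$$(md+1)\alpha+d\beta+md\ \ge\ (d\ln2-\tfrac12)(b+N).$$
Here $m$ is fixed, $d=\Theta(\log k)$, and $\alpha,b,N=O(\log k)$. Dividing by $d$ gives
$$m\alpha+\beta\ge\big(1+\min\{m\theta,m-1\}\big)\ln k-O(\log\log k).$$
The factor in front of $\ln k$ equals $mF(\theta)+1-\theta$, and the second claim follows. ∎

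Corollary 2 follows from Theorems 1–3, Observation 1 and the existence of an $H_k$-competitive algorithm.

We finally consider inputs with no incorrect bit. To beat a marking algorithm, one must keep some pages in the cache throughout a phase in which they are not requested. We make the room for each such page cost almost as much as keeping it saves.

**Proof of Theorem 4.** Let $d=\lfloor k/4\rfloor$ be large, and fix a set $C$ of $k-4d$ pages. Phase $i$ will have page set
$$P_i=C\cup O_i\cup O_{i+1},\qquad|O_i|=2d.$$
Let $R_i$ be the $d$ pages of $O_i$ whose last requests in phase $i$ come latest. The set $O_{i+3}$ consists of $R_i$ and $d$ fresh pages. Starting from disjoint sets, any three consecutive sets $O_i$ remain disjoint.

In phase $i$, the pages of $O_i$ are predicted 1 and all others 0. So every prediction is correct.

*The requests.* Phase $i$ starts by requesting $R_{i-2}$, which is disjoint from $P_{i-1}$, and then $O_i$ and $C$. It continues with steps numbered $s=2d,2d-1,\dots,1$. Let
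$$j_s=\min\Big\{d,\ \Big\lfloor2d\big(1-\tfrac1{2d}\big)^s-d^{2/3}\Big\rfloor\Big\}.$$
For large $d$, we have $0\le j_{2d}\le\dots\le j_1=d$. Just before step $s$, we request further fresh pages of $O_{i+1}$, until $j_s$ of them have appeared. Step $s$ itself requests one page of $O_i$, chosen uniformly and independently, and then all marked pages outside $O_i$.

*The offline cost.* An offline algorithm starts phase $i$ with cache $C\cup O_i\cup R_{i-2}\cup R_{i-1}$. Let $U_s$ be the number of pages of $O_i$ that are not requested in steps $s,\dots,1$. Then $\mathbb E\,U_s=2d(1-\frac1{2d})^s$. Changing one random request changes $U_s$ by at most 1. So McDiarmid's inequality [14] gives
$$\Pr[U_s<j_s]\le\exp(-2d^{4/3}/s)\le\exp(-d^{1/3}).$$
With probability $1-o(1)$, therefore, $U_s\ge j_s$ for all $s$.

In that case, when the $j$th fresh page arrives, the offline algorithm evicts the page of $O_i$ with the $j$th earliest last request. This page is not requested again in the phase. The cost is $d$, and the final cache is $C\cup O_{i+1}\cup R_{i-1}\cup R_i$, as the next phase requires.

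Otherwise, it evicts $R_{i-1}$ to make room for the fresh pages and reloads it at the end. This reaches the same cache at cost $2d$. So the expected offline cost is $(1+o(1))d$ per phase.

*The online cost.* We may assume that the online algorithm is lazy. Let $h_i$ be the number of pages outside $P_i$ in its cache at the end of phase $i$. By laziness, these pages were in the cache throughout the phase.

Since $O_{i+1}$ is disjoint from $P_{i-1}$, the first requests to its pages in phase $i$ cause at least $2d-h_{i-1}$ faults. These requests lie outside the steps.

Just before step $s$, exactly $k-(d-j_s)$ pages are marked. So the number $M_s$ of marked pages missing from the cache satisfies $M_s\ge h_i-(d-j_s)$ in every outcome. Conditioned on the past, step $s$ requests each marked page with probability at least $1/(2d)$. Its expected cost is therefore at least $\mathbb E[M_s]/(2d)$.

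Summing over the $2d$ steps, the expected cost of phase $i$ is at least
$$2d-\mathbb E\,h_{i-1}+\mathbb E\,h_i-\frac1{2d}\sum_{s=1}^{2d}(d-j_s).$$
The terms $\mathbb E\,h_i$ telescope over the phases. Moreover,
$$\frac1{2d}\sum_{s=1}^{2d}(d-j_s)=d\int_{\ln2}^1(1-2e^{-y})\,\mathrm dy+o(d)=\Big(\frac2e-\ln2+o(1)\Big)d.$$
So the average online cost per phase is at least $(2+\ln2-2/e-o(1))\,d$, which proves the theorem. ∎
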